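# Sample Complexity of Two-stage Multi-item Lot-sizing with a Bounded Number of Setups

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot-sizing, Stochastic Optimization, Sample Average Approximation, Sample Complexity.

**Abstract:** A line produces $R$ references over $T$ weeks, at most $N$ of them in any week. De Saint Germain, Leclère and Meunier proved that, for subgaussian demand, the sample average approximation of the two-stage version of this problem gives $\varepsilon$-optimal decisions with probability $1-\alpha$ once the sample is large enough. General bounds for nonconvex programs ask for a sample size at least linear in $N$. We prove that, for every integrable demand, $O\big(L^2\varepsilon^{-2}(T\log(2R)\log^4(2N)+\log(1/\alpha))\big)$ scenarios suffice, where $L$ is the largest cost of holding or backordering one unit over the horizon. For a fixed horizon, this is polylogarithmic in the number of first-stage variables. We also prove that every method needs $NL^2/(\varepsilon^2\operatorname{polylog}N)$ scenarios in the worst case when $T\ge N\operatorname{polylog}N$, $R\ge NT$, $\varepsilon\le L/\operatorname{polylog}N$ and $\alpha\le1/4$. Thus, with enough references, small $\varepsilon$ and fixed $\alpha\le 1/4$, the worst-case sample size over all setup bounds up to $N$ is $\min\{N,T\}L^2/\varepsilon^2$, up to factors polylogarithmic in $R$.

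## 1 INTRODUCTION

A planner who decides next week's production from simulated demand must choose how many scenarios to draw. With too few, the decision fits the sample rather than the demand. On the other hand, each scenario adds a full copy of the planning variables to a mixed integer program. It is therefore useful to know which features of a production line make a large sample necessary.

We study this question for the model of (de Saint Germain et al., 2018), in which a capacitated line produces $R$ references over $T$ weeks with at most $N$ setups per week. These authors solve a two-stage relaxation by *sample average approximation*. Their main theoretical result, Proposition 1, shows that the method is consistent. Its part (iii) states that, under a subgaussian assumption, nearly optimal solutions of the sampled program are nearly optimal for the two-stage program, with high probability, when the sample is large enough.

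General results make this sample size explicit: see (Kleywegt et al., 2002, Shapiro et al., 2009) for covering arguments and (Oliveira and Thompson, 2023) for chaining with heavy tails. Recently, (Cheng et al., 2026) determined the sample complexity of nonconvex Lipschitz programs over boxes and Euclidean balls, which is linear in the dimension. On the feasible set considered here, these techniques give a size proportional to $N\log(eR/N)$, and they already make the subgaussian assumption unnecessary. Bounds without such an entropy term are known for convex programs under strong convexity or regularization (Liu and Tong, 2024), and nearly horizon-free bounds are known for structured inventory policies (Xie et al., 2024). They do not cover our problem, whose feasible set is nonconvex and whose recourse is a multi-item mixed integer program.

The present work shows that the factor $N$ can be replaced by $T\log^4(2N)$, for every integrable demand and without changing the method (Theorem 3). For instance, when $T$ is fixed and $N=R/2$, the dependence on $R$ drops from $R$ to $\log^5R$. We then show that, for long horizons, many references and small $\varepsilon$, no method can avoid a nearly linear dependence on $N$ (Theorem 5). Together, these results determine the worst case over all setup bounds up to a given value, within polylogarithmic factors (Corollary 6). To our knowledge, both are new.

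## 2 PROBLEM FORMULATION AND MODEL

We number the weeks so that the current one is week 1, and we assume $1\le N\le R$. The weekly capacity is normalized to 1. The feasible productions of a week thus form the set
$$Q=\{q\in\mathbb R_+^R:\ \|q\|_1\le1,\ |\operatorname{supp}q|\le N\}.$$
A positive quantity of one reference produced in one week is a *lot*.

Reference $r$ has initial inventory $s_0^r$ and demand $d_t^r$ in week $t$. We set $D_t^r=d_1^r+\dots+d_t^r-s_0^r$. A net inventory $s$ costs $c_r(s)=h^rs^++\gamma(-s)^+$ per week, with $h^r,\gamma>0$. If $r$ is produced in quantity $a$ in week 1 and according to the *plan* $y=(y_2,\dots,y_T)$ afterwards, its *levels* are $Y_t=a+y_2+\dots+y_t$ and its cost is
$$C_r(a,y)=\sum_{t=1}^Tc_r(Y_t-D_t^r).$$

In the two-stage model, the whole demand is revealed after the first decision $q$, whose cost is then
$$F(q,d)=\min\Big\{\sum_rC_r(q^r,y^r):\ (y_t^r)_r\in Q\text{ for }t=2,\dots,T\Big\}.$$
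The feasible plans do not depend on $q$. With $L=T\max\{\gamma,\max_rh^r\}$, we therefore have
$$|F(q,d)-F(q',d)|\le L\|q-q'\|_1.\tag{1}$$

The random demand $\mathbf d$ is only assumed to be integrable. Its coordinates may be dependent and of any sign. Given independent copies $\mathbf d^{(1)},\dots,\mathbf d^{(m)}$, let
$$f(q)=\mathbb E[F(q,\mathbf d)],\qquad \hat f_m(q)=\frac1m\sum_{i=1}^mF(q,\mathbf d^{(i)}).$$
The programs (2SA) and (2SA-$m$) of (de Saint Germain et al., 2018) consist in minimizing $f$ and $\hat f_m$ over $Q$. We write $Q^\varepsilon$ for the set of $\varepsilon$-minimizers of $f$, and $Q_m^\delta$ for the set of $\delta$-minimizers of $\hat f_m$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 FOCUS ON THE DETERMINISTIC VERSION

In this section the demand is fixed. We show that $F$ is close to a Lagrangian relaxation when $N$ is large compared with $T$.

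Let $\theta=(\lambda_t,\mu_t)_{t=2}^T\ge0$ be prices for capacity and setups. For $a\in[0,1]$, define
$$\varphi_r(a,\theta)=\min_{y\ge0,\ \|y\|_1\le T}\Big\{C_r(a,y)+\sum_{t=2}^T\big(\lambda_ty_t+\mu_t\mathbb 1_{y_t>0}\big)\Big\},$$
and set
$$\Phi(q,d)=\sup_{\theta\ge0}\Big\{\sum_r\varphi_r(q^r,\theta)-\sum_{t=2}^T(\lambda_t+N\mu_t)\Big\}.$$
The following lemma is a version of the classical structure of single-item lot-sizing with backorders (Zangwill, 1969).

**Lemma 1.** *The minimum defining $\varphi_r(a,\theta)$ is attained by a plan whose levels all lie in the set $\mathcal S=\{a,a+T,D_1^r,\dots,D_T^r\}\cap[a,a+T]$.*

*Proof.* The objective is lower semicontinuous on a compact set. Take a minimizer with the fewest distinct levels outside $\mathcal S$, and suppose that $v$ is such a level. Moving all the $Y_t$ equal to $v$ slightly up or down preserves feasibility and setups, and changes the objective affinely. By optimality the slope is zero. We can thus decrease $v$ until it meets $\mathcal S$ or another level. This does not increase the objective, and contradicts the choice of the minimizer. □

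Duality gaps of separable programs are usually bounded by counting fractional blocks (Aubin and Ekeland, 1976). Here this leaves $O(T)$ fractional references, and hence $O(T^2)$ excess setups, which is too many for our purpose. We use instead the theorem of (Hobby and Rice, 1965): *if $g$ is an integrable map from a bounded interval to $\mathbb R^p$, then there is a function $e$ with values $\pm1$ and at most $p$ sign changes such that $\int eg=0$.* Repeated halving comes from necklace splitting (Alon and West, 1986), and a related theorem was used to merge budgeted matchings in (Grandoni et al., 2014).

**Proposition 2.** *Let $b=\lceil\log_2(4NT)\rceil$. For all $q\in Q$ and all $d$,*
$$0\le F(q,d)-\Phi(q,d)\le 5bLT/N.$$

*Proof.* The first inequality is weak duality. We prove the second in three steps.

*A uniform mixture.* By Lemma 1 and linear programming duality, $\Phi(q,d)$ is the value of the following linear program. Each reference chooses a probability distribution on its finitely many plans with levels in $\mathcal S$. The expected cost is minimized, subject to an expected production at most 1 and an expected number of lots at most $N$ in each week $t\ge2$.

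A basic optimal solution has at most $R+2(T-1)$ positive probabilities, so at most $4T$ of them lie strictly between 0 and 1. Round these down to multiples of $2^{-b}$, and give the remainders to the empty plans. The constraints are preserved. The cost of a plan differs from that of the empty plan by at most $LT$, so the expected cost increases by at most $4T2^{-b}LT\le LT/N$. We obtain plans $y^{r,\omega}$, for $\omega\in\{\pm1\}^b$, that on average over $\omega$ satisfy the constraints and cost at most $\Phi(q,d)+LT/N$.

*Splitting.* Let $I_r=(q^r,q^r+T]$, and place these intervals end to end to form an interval $I$. A lot of $y^{r,\omega}$ in week $t$ occupies the subinterval $(Y_{t-1},Y_t]$ of $I_r$. We define $g^\omega\colon I\to\mathbb R^{2T-1}$, with a capacity coordinate and a setup coordinate for each week $t\geq 2$, and one cost coordinate. At a point $u$ of this lot,

- the capacity coordinate of week $t$ is $1$;
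- the setup coordinate of week $t$ is $1/y_t^{r,\omega}$;
- the cost coordinate is $\sum_{\tau\ge t}c_r'(u-D_\tau^r)$.

All other values are zero. Thus $\int_Ig^\omega$ lists the weekly productions, the weekly numbers of lots, and the cost in excess of that of the empty plans.

We choose signs $\omega_1(u),\dots,\omega_b(u)$ successively. Once the first $j-1$ are chosen, let $g_\pm(u)$ be the average of $g^\omega(u)$ over the $\omega$ starting with $(\omega_1(u),\dots,\omega_{j-1}(u),\pm1)$. The Hobby–Rice theorem applied to $g_+-g_-$ gives a function $\omega_j$ such that $\int g_{\omega_j(u)}(u)\,du=\int(g_++g_-)/2$. In the end, $\omega(\cdot)$ is piecewise constant with at most $2bT$ breakpoints, and
$$\int_Ig^{\omega(u)}(u)\,du=2^{-b}\sum_\omega\int_Ig^\omega.\tag{2}$$

Assign $u\in I_r$ to week $t$ if it lies in the lot of $y^{r,\omega(u)}$ in that week, and let $y_t^r$ be the measure of the points so assigned. By (2), these plans respect the capacities. Let $Y_\tau$ denote their levels for reference $r$, and let $A\subseteq I_r$ be the set of points assigned to weeks up to $\tau$. Since $A$ has measure $Y_\tau-q^r$ and $c'_r$ is nondecreasing,
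$$c_r(Y_\tau-D_\tau^r)-c_r(q^r-D_\tau^r)\le\int_Ac_r'(u-D_\tau^r)\,du.$$
Summing over $r$ and $\tau$ and using (2), we see that the new plans cost at most $\Phi(q,d)+LT/N$.

*Removing excess lots.* Call a lot of $y^{r,\omega}$ *whole* if $\omega(u)=\omega$ almost everywhere on it, and *partial* if it is not whole but this equality holds on a subset of positive measure. A whole lot contributes 1 to a setup coordinate on the left of (2), so each week has at most $N$ whole lots. A partial lot has in its interior a breakpoint adjacent to a piece with value $\omega$. Each breakpoint accounts for at most two partial lots, so there are at most $4bT$ of them.

If the new plans have $n_t$ lots in week $t$, it follows that $\sum_t(n_t-N)^+\le4bT$. Delete the $(n_t-N)^+$ smallest lots of each week $t$. Their total size is at most $(n_t-N)^+/N$. The result is feasible, and the cost increases by at most $4bLT/N$. □

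## 4 METHOD

The method is the unmodified program (2SA-$m$). Its error is controlled by
$$W_m=\sup_{q\in Q}\big|(\hat f_m-f)(q)-(\hat f_m-f)(0)\big|.$$

**Theorem 3.** *Let*
$$\Gamma=\min\big\{N\log(eR/N),\ T\log(2R)\log^4(2N)\big\}.$$
*There is an absolute constant $C$ such that the following hold for every instance with integrable demand and every $\alpha\in(0,1)$.*

(i) *With probability at least $1-\alpha$, we have $W_m\le CL\sqrt{(\Gamma+\log(1/\alpha))/m}$.*

(ii) *For $\varepsilon>\delta\ge0$, we have $\mathbb P(Q_m^\delta\subseteq Q^\varepsilon)\ge1-\alpha$ as soon as*
$$m\ge\frac{4C^2L^2}{(\varepsilon-\delta)^2}\Big(\Gamma+\log\frac1\alpha\Big).$$

The first term in $\Gamma$ is the standard chaining bound, and our contribution is the second. The optimal values of the two programs differ by at most $W_m+|\hat f_m(0)-f(0)|$, so their comparison reduces to that of a single sample mean with its expectation.

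We use two standard facts about a class $\mathcal G$ of functions bounded by $L$. Here $P_n$ is the empirical measure of $n$ independent draws from $P$. See (van der Vaart and Wellner, 1996, Sections 2.2, 2.3, 2.6 and 2.14) and (McDiarmid, 1989).

**(a)** If, for every sample and every $\rho\in(0,1]$, the class can be covered by $e^{H(\rho)}$ balls of radius $L\rho$ in $L^2(P_n)$, then with probability at least $1-\alpha$,
$$\sup_{g\in\mathcal G}|P_ng-Pg|=O\Big(\frac L{\sqrt n}\Big)\Big(\int_0^1\sqrt{1+H(\rho)}\,d\rho+\sqrt{\log(1/\alpha)}\Big).$$

**(b)** If $\mathcal G$ has pseudo-dimension at most $V$, with $V\ge1$, then $\mathbb E\sup_{g\in\mathcal G}|P_ng-Pg|^2=O(L^2V/n)$.

The *pseudo-dimension* is the largest $n$ for which there are points $z_i$ and thresholds $\tau_i$ such that $(\mathbb 1_{g(z_i)>\tau_i})_{i\le n}$ takes all $2^n$ values as $g$ ranges over $\mathcal G$.

We apply (b) to marginal costs, with the demand fixed. Set $K=N^2$ and let $\mathcal Z$ consist of the pairs $(r,j)$, with $1\le j\le K$, and of an extra point $*$. Define $g_\theta(*)=0$ and
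$$g_\theta(r,j)=K\Big[\varphi_r\Big(\frac jK,\theta\Big)-\varphi_r\Big(\frac{j-1}K,\theta\Big)\Big].$$
As in (1), we have $|g_\theta|\le L$. The next lemma combines the halving argument of (Gusfield, 1980) for parametric shortest paths with the layerwise counting of (Bartlett et al., 1998).

**Lemma 4.** *For every demand $d$, the class $\{g_\theta:\theta\ge0\}$ has pseudo-dimension $O(T\log^2(2T))$.*

*Proof.* Fix $n$ points and thresholds realizing all $2^n$ patterns. They involve at most $2n$ functions $\varphi_r(a,\cdot)$. By Lemma 1, each of these is, up to a constant, the length of a shortest path in a layered graph. Layer 1 is $\{a\}$, layers $2,\dots,T$ are copies of $\mathcal S$, and layer $T$ is joined to a sink at no cost. The arc from $v$ in layer $t-1$ to $v'\ge v$ in layer $t$ has length
$$\lambda_t(v'-v)+\mu_t\mathbb 1_{v'>v}+c_r(v'-D_t^r),$$
which is affine in $\theta$.

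Halve the range of layers recursively, to depth $\lceil\log_2T\rceil$. A finite distance across a range is the minimum of at most $T+2$ sums of two distances across its halves. We process the ranges from the bottom up, refining a partition of the set of prices.

Suppose that all distances already processed are affine on each cell. On a given cell, all minima of the next round are determined by the signs of at most $M=2n(T+2)^5$ affine functions. In dimension at most $2T$, such functions have at most $(2M+1)^{2T}$ sign vectors. Splitting the cell accordingly makes the new distances affine. One last round compares the values of $g_\theta$ with the thresholds. Hence
$$2^n\le\big(4n(T+2)^5+1\big)^{2T(\lceil\log_2T\rceil+1)},$$
which gives $n=O(T\log^2(2T))$. □

*Proof of Theorem 3.* Every $q\in Q_m^\delta$ satisfies $f(q)\le\min_Qf+\delta+2W_m$, so (ii) follows from (i). For (i), we apply (a) to the functions $F(q,\cdot)-F(0,\cdot)$, which are bounded by $L$.

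Choosing a support and covering an $N$-dimensional $\ell_1$-ball, we see from (1) that we may take
$$H(\rho)\le N\log(eR/N)+N\log(3/\rho).\tag{3}$$
This gives the first term of $\Gamma$. Let $\rho_0=12bT/N$. If $T\ge N$, or if $T<N$ and $\rho_0\ge1$, then $N=O(T\log(2N))$ and the second term follows from the first. We thus assume $T<N$ and $\rho_0<1$. Then $b=O(\log(2N))$, and Lemma 4 gives a pseudo-dimension at most $V=O(T\log^2(2N))$.

We build a smaller cover at scales $\rho\ge\rho_0$ by Maurey's sampling argument (Pisier, 1981). For a probability measure $\nu$ on $\mathcal Z$, set
$$\Psi(\nu,d)=\sup_{\theta\ge0}\Big\{\sum_r\varphi_r(0,\theta)+\nu g_\theta-\sum_{t=2}^T(\lambda_t+N\mu_t)\Big\}.$$
This is finite, and $|\Psi(\nu,d)-\Psi(\nu',d)|\le\sup_\theta|\nu g_\theta-\nu'g_\theta|$.

Given $q\in Q$, round its coordinates down to multiples of $1/K$. This gives $\bar q\in Q$ with $\|q-\bar q\|_1\le1/N$. Let $\nu_q$ put mass $1/K$ on each $(r,j)$ with $j\le K\bar q^r$, and the remaining mass on $*$. This measure does not depend on the demand. By telescoping, $\Psi(\nu_q,d)=\Phi(\bar q,d)$. Hence (1) and Proposition 2 give, for all $d$,
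$$|F(q,d)-\Psi(\nu_q,d)|\le L/N+5bLT/N\le L\rho_0/2.$$

Let $\hat\nu$ be the empirical measure of $n$ independent draws from $\nu_q$. By (b), for a suitable $n=O(V/\rho^2)$ and for every $d$,
$$\mathbb E\,|\Psi(\hat\nu,d)-\Psi(\nu_q,d)|^2\le(L\rho/2)^2.$$
Average this inequality over the $m$ scenarios. For some realization of $\hat\nu$, the function $\Psi(\hat\nu,\cdot)$ is then within $L\rho$ of $F(q,\cdot)$ in the empirical $L^2$ norm. There are at most $(RK+1)^n$ empirical measures of $n$ points of $\mathcal Z$. Subtracting $F(0,\cdot)$ and using $N\le R$, we may thus take
$$H(\rho)=O\big(V\log(2R)/\rho^2\big)\qquad\text{for }\rho\ge\rho_0.\tag{4}$$

We use (3) below $\rho_0$ and (4) above. Since $\rho_0\ge1/N$,
$$\int_0^1\sqrt{1+H(\rho)}\,d\rho=O\Big(\rho_0\sqrt{N\log(2R)}+\sqrt{V\log(2R)}\,\log(2N)\Big).$$
Finally $\rho_0^2N\le12bT$, so the square of this bound is $O(T\log(2R)\log^4(2N))$. □

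## 5 LOWER BOUNDS

### 5.1 Results

In this section $h^r=\gamma=1$ and $s_0^r=0$ for all $r$. Thus $L=T$, and the cost is $\sum_t\|s_t\|_1$, where $s_t$ is the vector of net inventories at the end of week $t$.

A *rule* maps $m$ independent scenarios to an element of $Q$. It may be randomized, and it knows all the data except the demand distribution. Let $m^*(R,N,T,\varepsilon,\alpha)$ be the least $m$ for which some rule returns an element of $Q^\varepsilon$ with probability at least $1-\alpha$, for every finitely supported distribution of nonnegative demands.

**Theorem 5.** *There are absolute constants $c,\kappa,N_0>0$ such that the following hold for $\alpha\le1/4$.*

(i) *If $R\ge2$ and $\varepsilon\le L/8$, then $m^*\ge cL^2\varepsilon^{-2}\log(R/\alpha)$.*

(ii) *If $N\ge N_0$, $T\ge N\log^\kappa N$, $R\ge NT$ and $\varepsilon\le L/\log^\kappa N$, then*
$$m^*\ge\frac{L^2}{\varepsilon^2}\cdot\frac N{\log^\kappa N}.$$

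**Corollary 6.** *Let $\bar N\le R$ and $M=\min\{\bar N,T\}$. Assume $R\ge2MT$, $\alpha\le1/4$ and $\varepsilon\le L/(8\log^\kappa(3M))$. Then, up to factors polylogarithmic in $R$, the maximum of $m^*$ over $N\le\bar N$ equals*
$$\frac{L^2}{\varepsilon^2}\Big(\min\{\bar N,T\}+\log\frac1\alpha\Big),$$
*and sample average approximation attains this size.*

*Proof.* The upper bound is Theorem 3. For the lower bound, let $N=\lfloor M/\log^\kappa(3M)\rfloor$. If $N\ge N_0$, combine both parts of Theorem 5. Otherwise $M$ is bounded by an absolute constant, and part (i) with setup bound 1 suffices. □

Part (i) is a routine testing argument. Part (ii) does not follow from lower bounds for general Lipschitz programs, since the losses must be values of lot-sizing problems. We construct scenarios whose recourse checks that the first decision is a codeword, and reads one bit of the encoded message. Codes were used for lower bounds on sample average approximation of convex programs in (Feldman, 2016).

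### 5.2 Instances

A *formula* is a list of clauses, each with one to three distinct literals, in which every variable occurs at most $B$ times. Its *size* $n$ is its number of variables plus its number of clauses. Some clauses are *marked*, each by its own reference, called an *input*. Given a binary vector $x$ indexed by the inputs, a clause is *active* unless it is marked by an input $r$ with $x_r=1$. Let $U(x)$ be the least number of active clauses violated by a truth assignment. We extend $x$ by zero to the other references.

**Lemma 7.** *Let $N\ge3$ and $0<\sigma\le\min\{1/(10N),1/(100B)\}$. Let $\Delta=\lceil T\sigma\rceil$, and consider a formula of size $n$ with $6n\Delta\le T/2$. There is a nonnegative demand $d$, involving at most $N(T-1)$ references, such that for every $x$ with at most $N$ ones:*

(i) *if $U(x)=0$, then $F(\sigma x,d)\le3n+6n^2\sigma\Delta$;*

(ii) *$F(\sigma x,d)=\Omega(T\sigma U(x)/B)$.*

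*Proof.* We call a positive demand for one reference in one week an *order*. Week 1 has no order. Every other week has $N$ orders: a *large* one of nominal size $0.6$, a *medium* one of size $0.3$, and $N-2$ *small* ones of size $0.1/(N-2)$.

Starting from week 2, give to each variable and each clause a *block* of $2\Delta+3$ consecutive weeks. The blocks are consecutive and end by week $6n\Delta\le T/2$. The three middle weeks of a block form its *core*, and the large order of the first core week is its *key*. Each literal is a reference.

- In the block of a variable $\xi$, the medium orders of the first two core weeks are for $\xi$ and $\neg\xi$. The key has size $0.6-B\sigma$.
- In the block of a clause with $j$ literals, the medium orders of the first $j$ core weeks are for these literals. The key has size $0.6+\sigma$.

All other large orders have size $0.6$. Each order that is not for a literal has a *private* reference, with no other order. The private reference of the key of a marked clause is its input.

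*Proof of (i).* Take an assignment satisfying all active clauses, and select a true literal in each of them. Start by producing every order in its due week, net of the first-week production. In each variable block, exchange two large lots if necessary so that the key is produced in the week of the true literal. Do the same in each active clause block with the selected literal. This costs at most 3 per block.

For each active clause, move a quantity $\sigma$ of the selected literal from its lot in the clause block to its lot in the variable block. All capacities are now respected, and every week $t\geq 2$ has $N$ lots. Each clause, active or not, causes a quantity $\sigma$ to be held or backordered during at most $6n\Delta$ weeks. This proves (i).

*Proof of (ii).* Consider a solution of cost $T\sigma Z$ with first decision $\sigma x$. We show that $U(x)=O(BZ)$. There is a week $t^*\ge T/2$ with
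$$\|s_{t^*}\|_1\le2\sigma Z.\tag{5}$$
From now on we only consider the orders and lots of weeks $2,\dots,t^*$. There are $N(t^*-1)$ orders, and at most as many lots.

An order for a literal *owns* the lots of this literal in its block. Any other order owns all the lots of its reference. No lot has two owners. An order is *regular* if:

- it owns exactly one lot;
- when the order is medium or large, the size of this lot is within $0.03$ of $0.3$ or $0.6$ respectively;
- when the order is a key, this lot lies in its block.

The lot of a regular order is also called regular, and is called small, medium or large like its owner.

*Step 1: all but $O(Z)$ orders are regular.* Call a key or an order for a literal *calm* if its reference $r$ satisfies $|s_u^r|,|s_v^r|\le0.01$ for some $u$ among the first $\Delta$ weeks of the block and some $v$ among the last $\Delta$. The production of $r$ in weeks $u+1,\dots,v$ is then within $0.03$ of the nominal size. Each such order that is not calm costs at least $\Delta/100$, in terms of the objective that are disjoint for distinct orders. At most $100Z$ of them are thus not calm.

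Call any other order calm if its reference satisfies $|s_{t^*}^r|<\sigma$. The production of this reference is then positive and within $0.01$ of the size of the order. By (5), at most $2Z$ of these orders are not calm.

Every calm order owns a lot. Since there are no more lots than orders, at most $102Z$ calm orders own several lots. The remaining calm orders are regular. Consequently, only $O(Z)$ orders and $O(Z)$ lots are irregular, and all but $O(Z)$ weeks have $N$ regular lots.

*Step 2: all but $O(Z)$ weeks have the intended form.* Call a week *perfect* if it has $N$ regular lots, of which exactly one is large and exactly one is medium. Regular large and medium lots have sizes at least $0.57$ and $0.27$. Among its regular lots, a week therefore has at most one large lot and at most three medium lots, and it has at most one medium lot if it has a large one.

There are $t^*-1-O(Z)$ regular lots of each of these two kinds. Hence all but $O(Z)$ weeks have a regular large lot. The exceptional weeks contain $O(Z)$ regular medium lots, so all but $O(Z)$ weeks have exactly one lot of each kind. With Step 1, all but $O(Z)$ weeks are perfect. It also follows that all but $O(Z)$ keys are regular and produced in a perfect week.

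A *carrier* is a reference with a medium order. It is *clean* if all its orders are regular and all its lots lie in perfect weeks. A carrier that is not clean has an irregular order, an irregular lot, or a regular medium lot in a week that is not perfect. Only $O(Z)$ carriers are thus not clean.

*Step 3: capacity accounting.* For a perfect week $t$, consider the owner of its large lot. Set $o_t=-B\sigma$ if it is the key of a variable, $o_t=\sigma$ if it is the key of an active clause, and $o_t=0$ otherwise. Let $e_t$ be the sum of $|s_{t^*}^r|$ over the references of the large and small lots of week $t$. These references are private and have no other lot, so their lots have total size at least $0.7+o_t-e_t$. The medium lot therefore has size at most $0.3-o_t+e_t$.

Let $\ell$ be a clean carrier and $J_\ell$ the set of weeks in which it is produced. It has one lot per order, so $s_{t^*}^\ell\le\sum_{t\in J_\ell}(e_t-o_t)$. The sets $J_\ell$ are disjoint, and (5) gives
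$$\sum_{\ell\text{ clean}}\Big(\sum_{t\in J_\ell}o_t\Big)^+\le\sum_{\ell\text{ clean}}\Big(|s_{t^*}^\ell|+\sum_{t\in J_\ell}e_t\Big)\le2\sigma Z.\tag{6}$$

*Step 4: the assignment.* Set $\xi$ to true if and only if its key shares a perfect week with a lot of the literal $\xi$. A literal that shares a perfect week with a key has an order in the block of this key. Since a perfect week has a single medium lot, a false literal never shares a perfect week with the key of a variable.

Consider the violated active clauses. Apart from $O(Z)$ of them, each has its key in a perfect week. The carrier produced in this week is either private or a literal of the clause, which is false. A carrier arises in this way from at most $B$ clauses, so the carriers that are not clean account for $O(BZ)$ clauses. For a clean carrier $\ell$ arising in this way, we have $o_t\ge0$ for all $t\in J_\ell$, and each of its clauses contributes $\sigma$ to the left-hand side of (6). These carriers account for at most $2Z$ clauses. Hence $U(x)=O(BZ)$. □

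### 5.3 Formulas

We use three published results.

- There are binary linear codes of constant rate and constant relative distance with encoding circuits of linear size (Spielman, 1996). By prepending the message and padding with zeros, we may take them systematic and of any large length.
- Let a Boolean circuit of size $S$ accept a nonempty set $A\subseteq\{0,1\}^p$. There is a system of $S\operatorname{polylog}S$ constraints, each on a bounded number of variables, in $y\in\{0,1\}^p$ and in auxiliary variables over a fixed alphabet, with two properties. Every $y\in A$ extends to a solution. Every extension of any $y$ violates a fraction $\Omega(\operatorname{dist}(y,A)/p)$ of the constraints, where dist is the Hamming distance. This is the assignment tester of (Dinur, 2007, Section 9), which builds on (Ben-Sasson and Sudan, 2008); see also (Goldreich and Meir, 2007).
- On any number of vertices, there is a multigraph of bounded degree in which every set $X$ of at most half the vertices is left by at least $|X|$ edges. We use these expanders as in (Papadimitriou and Yannakakis, 1991).

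A vector of $\{0,1\}^{2N}$ is *balanced* if it has $N$ ones. For $N$ large, fix a systematic code $E\colon\mathbb F_2^k\to\mathbb F_2^N$ as above, with $k\ge c_0N$ and distance at least $c_0N$, where $c_0>0$ is absolute. Define the balanced vectors $x(w)=(E(w),\mathbf 1-E(w))$ and the sets
$$A_0=\{x(w):w\in\mathbb F_2^k\},\qquad A_i=\{x(w):w_i=0\}\quad(1\le i\le k).$$

**Lemma 8.** *There are absolute constants $B$ and $\kappa_0$ such that, for $N$ large and $0\le i\le k$, some formula of size at most $N\log^{\kappa_0}N$, with inputs $1,\dots,2N$, satisfies $U(x)=0$ for $x\in A_i$, and $U(x)\ge\operatorname{dist}(x,A_i)/2$ for every balanced $x$.*

*Proof.* A circuit of size $O(N)$ recognizes $A_i$ by reading the message and encoding it again. Apply the assignment tester, write the auxiliary variables in binary, and replace each constraint by $O(1)$ clauses of at most three literals, using fresh variables. Repeating the clauses if necessary, we get $N\operatorname{polylog}N$ clauses such that every $y\in A_i$ extends to a solution, and every extension of any $y$ violates at least $\operatorname{dist}(y,A_i)$ of them.

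For each input $r$, add the clause $\neg y_r$, marked by $r$. If $x\in A_i$, the choice $y=x$ gives $U(x)=0$. Now let $x$ be balanced, let $y$ be arbitrary, and let $a\in A_i$ be closest to $y$. The number of violated active clauses is at least
$$\|y-a\|_1+|\{r:y_r=1,\ x_r=0\}|\ge|\{r:a_r=1,\ x_r=0\}|=\|x-a\|_1/2.$$

It remains to bound the occurrences. Replace the occurrences of each variable by distinct copies, put an expander on these copies, and add two unmarked implications for each edge. In any assignment, there are at least as many violated implications as minority copies, and each copy occurs in one original clause. Giving all copies their majority value therefore does not increase the number of violated active clauses. Thus $U$ is unchanged, and the size grows by a constant factor. □

### 5.4 Distributions

We need two elementary observations. First, suppose that the demand is nonnegative, occurs only in week 1, and equals $T$ for some reference. Then
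$$F(q,d)=T\|q-d_1\|_1-T(T-1)/2.\tag{7}$$
Indeed, $\|s_t\|_1\ge\|q-d_1\|_1-(t-1)$, with equality when that reference is produced at full capacity from week 2 on.

Second, for probability measures $P,P'$ and an event $\mathcal E$, the data processing inequality gives the following form of Fano's inequality:
$$\mathrm{KL}(P\|P')\ge P(\mathcal E)\log\frac1{P'(\mathcal E)}-\log2.\tag{8}$$

*Proof of Theorem 5(i).* Let $\beta=2\varepsilon/T\le1/4$. Under $P_j$, the demands of week 1 are independent and take values in $\{0,T\}$. The value $T$ has probability $1/2+\beta$ for reference $j$, and $1/2$ for the others. There is no later demand.

By (7) and $F(q,0)=T\|q\|_1$, we have $f(q)-f(0)=-2\beta Tq^j$ under $P_j$. Every $q\in Q^\varepsilon$ thus satisfies $q^j\ge3/4$. For the output $q$ of a successful rule, the events $\{q^j\ge3/4\}$ are disjoint, so one of them with $j\ne1$ has probability at most $\alpha/(R-1)$ under $P_1$. Since $\mathrm{KL}(P_j\|P_1)\le10\beta^2$, inequality (8) gives
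$$10m\beta^2\ge\frac34\log\frac{R-1}\alpha-\log2\ge\frac18\log\frac R\alpha.\qquad\square$$

*Proof of Theorem 5(ii).* Let $\eta\le1/8$ be a small absolute constant, fixed below. Set
$$\Lambda=\log^{\kappa_0}N,\qquad\sigma=\frac\eta{24N\Lambda^2},\qquad G=T\sigma N=\frac{\eta T}{24\Lambda^2}.$$
For $\kappa$ and $N_0$ large enough, we have $T\sigma\ge6\Lambda/\eta$, hence $\Delta\le2T\sigma$, and Lemma 7 applies to the formulas of Lemma 8. It gives demands $d^0,\dots,d^k$, which we place on a common set of $N(T-1)$ references with the same $2N$ inputs. Since $3n+6n^2\sigma\Delta\le\eta G$ for $n\le N\Lambda$, every balanced $x$ satisfies
$$c_1T\sigma\operatorname{dist}(x,A_i)\le F(\sigma x,d^i)\le\eta G+T\sigma\operatorname{dist}(x,A_i)\le3G.\tag{9}$$
The middle inequality uses (1), and the constant $c_1>0$ does not depend on $\eta$.

For $w\in\mathbb F_2^k$, let $\pi_w$ exchange the inputs $j$ and $N+j$ whenever $E(w)_j=1$. We have $\pi_wx(v)=x(v+w)$ and $F(q,\pi_wd)=F(\pi_wq,d)$. Since $R\ge NT$, we can also fix four unused references, called *spare*. For $z\in\mathbb F_2^k$ and $\beta\in(0,1]$, the distribution $P_z$ mixes three kinds of scenarios.

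1. With probability $7/8-\eta$, each input has demand $\sigma$ in week 1, a uniformly chosen spare reference has demand $T$ in week 1, and there is no other demand.
2. With probability $1/8$, the demand is $\pi_wd^0$, with $w$ uniform.
3. With probability $\eta$, the demand is $\pi_wd^i$, where $i$ is uniform in $\{1,\dots,k\}$ and $w$ has conditional probability $2^{-k}(1+\beta(-1)^{w_i+z_i})$.

Let $P_*$ be the distribution obtained with $\beta=0$. The corresponding objectives satisfy
$$f_z(q)=f_*(q)+\frac{\eta\beta}k\sum_{i=1}^k(-1)^{z_i}a_i(q),\qquad a_i(q)=2^{-k}\sum_w(-1)^{w_i}F(\pi_wq,d^i).\tag{10}$$
Moreover, $f_*(\pi_vq)=f_*(q)$ and $a_i(\pi_vq)=(-1)^{v_i}a_i(q)$.

*Step 1: decisions can be rounded.* For $q\in Q$, fix a balanced $x$ whose support contains all the inputs produced by $q$, and write $[q]=\sigma x$. By (7), the mean cost in scenarios of the first kind is, up to a constant,
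$$T\Big(\sum_{r\text{ input}}|q^r-\sigma|+\frac12\sum_{r\text{ spare}}q^r+\sum_{\text{other }r}q^r\Big).$$
It takes the same value at all $\sigma x$ with $x$ balanced, and it decreases by at least $T\|q-[q]\|_1/2$ when $q$ is replaced by $[q]$. The other scenarios have probability at most $1/4$. By (1), rounding therefore increases neither $f_*$ nor any $f_z$.

*Step 2: a minimizer of $f_*$ is sensitive to every bit.* By Step 1, $f_*$ has a minimizer $q_*=\sigma x_*$ with $x_*$ balanced. Compare it with $\sigma x(0)$, using (9) and the invariance of $A_0$ under the $\pi_w$. We get
$$\tfrac18c_1T\sigma\operatorname{dist}(x_*,A_0)\le\tfrac18\eta G+3\eta G.$$
Hence $T\|q_*-\sigma x(v)\|_1\le25\eta G/c_1$ for some $v$.

By (9), $F(\sigma x(v+w),d^i)$ is at most $\eta G$ if $w_i=v_i$, and at least $c_0c_1G$ otherwise. Thus $|a_i(\sigma x(v))|\ge(c_0c_1-\eta)G/2$. Since $a_i$ is $T$-Lipschitz, we can fix $\eta$ so that
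$$|a_i(q_*)|\ge c_2G\quad\text{for }1\le i\le k,\qquad\text{where }c_2=c_0c_1/4.$$
For every $z$, a suitable $\pi_uq_*$ makes all terms of the sum in (10) negative. Therefore
$$\min_Qf_z\le\min_Qf_*-\eta\beta c_2G.\tag{11}$$

*Step 3: a decision is good for few $z$.* Take $\beta=2\varepsilon/(\eta c_2G)$, which is at most 1 for $\kappa$ and $N_0$ large enough. If $q$ is $\varepsilon$-optimal for $f_z$, then so is $[q]$, and (10) and (11) imply
$$\frac1k\sum_{i=1}^k(-1)^{z_i}a_i([q])\le-c_2G/2.$$
By (9), $|a_i([q])|\le3G$. For a fixed $q$ and a uniform $z$, Hoeffding's inequality shows that this event has probability at most $\exp(-kc_2^2/72)$.

Draw $z$ uniformly, and run a successful rule on $m$ scenarios from $P_z$. Its output is $\varepsilon$-optimal for $f_z$ with probability at least $3/4$. If the scenarios come from $P_*$ instead, the output is independent of $z$, and this probability is at most $\exp(-kc_2^2/72)$. The density of $P_z$ with respect to $P_*$ lies in $[1-\beta,1+\beta]$, so $\mathrm{KL}(P_z\|P_*)\le\beta^2$. Applying (8) to these two experiments gives
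$$m\beta^2\ge kc_2^2/96-\log2.$$
For $N$ large, it follows that $m=\Omega(NG^2/\varepsilon^2)=\Omega(NL^2/(\Lambda^4\varepsilon^2))$. This is the claimed bound when $\kappa$ and $N_0$ are large enough. □

## 6 CONCLUSION

For two-stage lot-sizing with a bounded number of setups and integrable demand, sample average approximation needs at most $\min\{N,T\}L^2/\varepsilon^2$ scenarios, up to logarithmic factors. Under the assumptions of Corollary 6, no method does better in the worst case over setup bounds up to $N$. The gain over general bounds comes from the weak coupling between references: up to a small duality gap, they interact only through two prices per week.

These results describe how the sample size scales. We have not optimized the constants, and the new term of Theorem 3 is the smaller one only when $N$ is large compared with $T$. The results concern the two-stage program, and do not bound its distance to the multistage problem. Two questions remain open: the exact logarithmic factors, and whether the factor $T$ in $\Gamma$ is needed when $N$ is prescribed and much larger than $T$.
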